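# Who Could Have Won? Sharp Limits on Design Invariance and Rate Optimization in Random Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Gelauff, Sakshuwong, and Goel (2019) propose choosing the positional scoring rule that learns an election's outcome fastest. They assume *design invariance*: all scoring rules eventually select the same winners. We determine how far this assumption, and the optimization built on it, extend as the number of candidates $M$ grows.

Draw the voter distribution uniformly from all distributions over rankings. For a fixed number $W$ of winners, it is design-invariant with probability $\exp(-(W/2+o(1))\ln^2M)$, and we also find the second-order term. For a single winner, with high probability, varying $K$ in $K$-Approval elects only $O(\ln^3M)$ different candidates, while varying the scoring rule elects $M^{\alpha+o(1)}$, where $\alpha=3\cdot2^{-2/3}-1\approx0.89$. The rate optimal scoring rule is then faster than every $K$-Approval rule by a factor of at least $(\ln M)^{2-o(1)}$. However, every $K$-Approval rule places its winner below $M^{1-o(1)}$ other candidates. These results also hold under impartial culture with sufficiently many voters.

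Finally, we give a design-invariant example in which the rule is chosen by its empirical learning rate on the ballots being counted. Searching over all scoring rules needs asymptotically $(3\sqrt3-1)/2\approx2.1$ times as many voters as searching over $K$ alone.

## 1 Introduction

An organizer who must pick a few winners from a long list has many scoring rules to choose from. Garg et al. (2019) compare these rules by the exponential rate at which each one converges to its limiting outcome. To make the comparison meaningful, they assume that this outcome is the same for every rule.

They note that the assumption is strong, and they ask for a general class of noise models that satisfies it. It holds exactly in none of their elections. It does hold approximately in their comparisons, which center on $K$-Approval. One might therefore hope to improve their results by enlarging the class of distributions covered, by settling for approximate invariance, or by optimizing over all scoring rules instead of over $K$.

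We prove sharp limits on each of these steps, asymptotically in the number of candidates $M$. Section 3 defines our *random electorate*: a uniformly random voter distribution, or the empirical distribution of at least $M^{11}$ uniformly random rankings.

**Section 4.1.** We find the volume of the design-invariant distributions, to two terms in the exponent, for any number of winners $W\le M^{1-\varepsilon}$. This is a tight bound on the size of any class of noise models that satisfies the assumption.

**Section 4.2.** We count the candidates who win under some rule in a random electorate. Together, the $K$-Approval rules elect $O(W\ln^3M)$ candidates. General scoring rules elect about $M^{0.89}$ even when $W=1$, and almost all candidates once $W\ge M^{1/2+\varepsilon}$. Agreement among approval rules therefore does not carry over to scoring rules.

**Section 5.1.** For one winner in a random electorate, we find the optimal learning rate, including its constant. The optimal rule gains its speed by electing someone who is far from winning under Borda or any $K$-Approval rule.

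**Section 5.2.** We show that the same effect can mislead an organizer when the true distribution *is* design-invariant, if the rule is optimized on the ballots it counts.

The Appendix contains all proofs.

## 2 Related work

**Agreement among scoring rules.** Saari (1992) constructs profiles on which scoring rules produce a vast number of outcomes. The probability of agreement has been studied for small numbers of candidates (Gehrlein and Fishburn 1983; Saari and Tataru 1999; Merlin, Tataru, and Valognes 2000). For $M=3$ and $W=1$, the volume in our Theorem 1 equals $113/216$; see Wilson and Pritchard (2007). Mousseau, Surugue, and Wilczynski (2025) study agreement under single-peaked distributions. We know of no earlier determination of the decay rate in $M$, or of the growth of the number of possible winners.

**Choosing weights to favor a candidate.** Cook and Kress (1990) let each candidate pick its most favorable scoring vector, and our lower bounds use this device. Viappiani (2020) studies winner determination on a given profile when the weights are uncertain.

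**Probabilistic tools.** Gaussian approximation of scores is standard under impartial culture (e.g., Pritchard and Wilson 2009). For $W=1$, Theorem 1 is related to the problem of one Brownian particle staying ahead of many others. There, with time sent to infinity first, the survival exponent is asymptotic to $\frac14\ln M$ (Kesten 1992; Li and Shao 2002), which is consistent with our leading term. The idea of replacing the pursuers by a deterministic barrier appears in Krapivsky and Redner (1996). Airy corrections near such barriers are well known (e.g., Ferrari and Spohn 2005).

Our other theorems use the null distribution of the isotonic likelihood ratio statistic (Bartholomew 1959; Miles 1959). They also use a net argument in the spirit of Gluskin's (1989) bounds for random polytopes.

## 3 Model

### 3.1 Model primitives

We use the model of Garg et al. (2019) with the goal of selecting $W$ winners. Throughout, $L=\ln M$.

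**Candidates and voters.** Voters draw rankings $\sigma$ of $M$ candidates independently from a distribution $F$. The position of candidate $i$ is $\sigma(i)$. Its distribution is the vector $P_i\in\mathbb R^M$, where $P_i(k)=\Pr_F(\sigma(i)=k)$.

**Scoring rules.** A scoring rule is a non-increasing, non-constant vector $\beta\in\mathbb R^M$. Positive affine changes of $\beta$ affect neither outcomes nor rates. We therefore identify the set $\mathcal B$ of rules with the unit vectors in the cone
$$\mathcal C=\Big\{v\in\mathbb R^M: v_1\ge\dots\ge v_M,\ \sum_k v_k=0\Big\}.$$
For $1\le K<M$, the $K$-Approval rule is
$$h_K(k)=\frac{\mathbb I[k\le K]-K/M}{\sqrt{K(M-K)/M}}.$$
Rule $\beta$ *elects* the $W$ candidates with the largest expected scores $s_i(\beta)=\langle\beta,P_i\rangle$. Our results hold however ties are broken.

**Design invariance.** $F$ is *design-invariant* if there is a set $S$ of $W$ candidates such that
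$$s_i(h_K)>s_j(h_K)\qquad\text{for all } i\in S,\ j\notin S,\ 1\le K<M.$$
By Proposition 1 of Garg et al., this holds exactly when every rule converges to the outcome $S$.

**Learning rates.** When $s_i(\beta)>s_j(\beta)$, the probability of misordering $i$ and $j$ decays exponentially in the number of sampled voters, at rate
$$r_{ij}(\beta)=-\inf_{z\in\mathbb R}\ln\mathbb E_F\exp\big(z[\beta(\sigma(i))-\beta(\sigma(j))]\big).$$
For $W=1$, the rate of a rule that elects $i$ is $r(\beta)=\min_{j\ne i}r_{ij}(\beta)$ (Garg et al., Propositions 2 and 4). We set $r(\beta)=0$ if the top score is tied. A rule is *rate optimal* if it maximizes $r$ over $\mathcal B$.

### 3.2 Random electorates

**Definition 1.** A *random electorate of size $n$* is a random distribution $F$ of one of two kinds.

- **Uniform:** $F$ is uniform on the simplex of distributions over rankings. Here we set $n=M!$.
- **Impartial culture:** $F$ is the empirical distribution of $n\ge M^{11}$ independent uniform rankings.

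Probabilities in the first model are volumes, or equivalently large-electorate limits under impartial anonymous culture. All limits are as $M\to\infty$, and *with high probability* (w.h.p.) means with probability tending to one.

## 4 The Reach of Design Invariance

### 4.1 How often does invariance hold?

Let $-\zeta=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

**Theorem 1.** *Fix $\varepsilon>0$. Let $1\le W\le M^{1-\varepsilon}$ and $\ell=\ln(M/W)$. In the uniform model, and under impartial culture with $n\ge e^M$,*
$$\ln\Pr(F\text{ is design-invariant})=-WL\left[\frac\ell2+\zeta\Big(\frac\ell2\Big)^{1/3}+O_\varepsilon(\ln L)\right].$$

For fixed $W$, the volume is smaller than every inverse power of $M$, but far from exponentially small. The reason is that a candidate's standardized $K$-Approval scores, as $K$ varies, trace an Ornstein–Uhlenbeck process for a time of only about $L$. Each winner must stay above a level close to $\sqrt{2\ell}$ for that whole time.

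### 4.2 Does invariance hold approximately?

A natural relaxation asks only that all rules draw their winners from a short common list. The next result gives the length of that list.

**Theorem 2.** *Let $W=M^{w+o(1)}$ for a fixed $w\in[0,1)$. In a random electorate, the following hold w.h.p.*

*(a) The number of candidates elected by some $K$-Approval rule is $O(WL^3)$.*

*(b) If $w\le1/2$, the number elected by some scoring rule is $M^{\alpha(w)+o(1)}$, where*
$$\alpha(w)=\tfrac32(2-2w)^{1/3}-(1-w).$$
*In particular, $\alpha(0)=3\cdot2^{-2/3}-1=0.8898\ldots$ and $\alpha(1/2)=1$.*

*(c) If $w>1/2$, all but $o(M)$ candidates are elected by some scoring rule.*

Under every rule, a winner needs a standardized score of at least about $\sqrt{(2-2w)L}$. A typical candidate's best approval score is $o(\sqrt L)$. A general rule can combine small advantages at about $L$ different scales of position, which lifts the typical candidate's best score to $\sqrt L$. The exponent $\alpha$ comes from the large deviations of this best score.

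## 5 Limits of Rate Optimal Design

### 5.1 What does optimizing the rate achieve?

Each rule has a learning rate for its own outcome, so the rate can be maximized even without design invariance. We find both the gain and its effect on the outcome.

**Theorem 3.** *Let $W=1$. In a random electorate of size $n$, the following hold w.h.p.*

*(a) The optimal rate is*
$$\max_{\beta\in\mathcal B}r(\beta)=\left(\frac{(3^{3/4}-\sqrt2)^2}{4}+o(1)\right)\frac Ln.$$

*(b) Among approval rules, $\max_K r(h_K)=O\big((\ln L)^2/(nL)\big)$.*

*(c) For every fixed $\varepsilon>0$, the winner of any rate optimal rule is ranked below at least $M^{1-\varepsilon}$ candidates by Borda and by every $K$-Approval rule.*

General rules thus improve the rate by a factor $\Omega(L^2/(\ln L)^2)$. Part (c) shows that the invariance assumption cannot simply be dropped. The fastest rule favors a candidate whose advantage is spread so thinly over positions that no single cutoff reveals it.

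### 5.2 Choosing the rule from the ballots

Garg et al. compare values of $K$ using rates computed from observed rankings. A natural extension lets the ballots select the rule. Given a class of rules, the *plug-in procedure* picks the one with the largest rate under the empirical distribution. It then elects that rule's winner on the same ballots.

Let $F_\eta$ be the following distribution. With probability $1-\eta$, the ranking is uniform. With probability $\eta$, candidate 1 is first and the others are in uniform order. For $\eta>0$, this distribution is design-invariant with the single winner 1.

**Theorem 4.** *Draw $n\ge M^{11}$ full rankings from $F_\eta$, where $n\eta^2M/L\to\kappa\in(0,\infty)$.*

*(a) The plug-in procedure over $K$-Approval rules elects candidate 1 with probability tending to one if $\kappa>2$, and to zero if $\kappa<2$.*

*(b) The plug-in procedure over all scoring rules elects candidate 1 with probability tending to one if $\kappa>3\sqrt3-1$, and to zero if $\kappa<3\sqrt3-1$.*

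Between the two thresholds, enlarging the class of rules turns an almost certainly correct election into an almost certainly incorrect one.

## 6 Discussion

Every scoring rule is a nonnegative combination of $K$-Approval rules, so exact invariance is the same condition for the two classes. Once it fails, in the population or only in the sample, the classes can behave very differently. Our results give a statistical reason to restrict the search to approval rules, in addition to their ease of use.

The results concern nearly uniform electorates and are asymptotic in $M$. The error terms decay slowly, so the formulas are not numerical predictions for a ballot with twenty projects. Nor do they contradict the agreement that Garg et al. observe in real elections. Two questions remain open: the volume of design-invariant distributions when the goal is a full ranking, and the smallest electorate for which Theorems 2–4 hold.

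## Appendix A: Proofs

**Notation.** We take $M$ sufficiently large throughout. Put $\delta=2/L$ and $\rho=3^{3/4}$. The standard normal tail is $\bar\Phi$, and $|\cdot|$ is the Euclidean or Frobenius norm. We often use two standard facts:

- A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
- For $a\ge2$, we have $a^2=2\ln(1/\bar\Phi(a))+O(\ln a)$.

### A.1 Reduction to Gaussian scores

We use Yurinskii's coupling (Pollard 2002, Chapter 10, Theorem 10). Let $Y=\sum_v\xi_v$ be a sum of independent centered vectors in $\mathbb R^d$. For $t>0$, put $B=dt^{-3}\sum_v\mathbb E|\xi_v|^3$. Then $Y$ can be coupled with a centered Gaussian vector $Y'$ of the same covariance so that
$$\Pr(|Y-Y'|>3t)\le C_0B(1+|\ln B|/d),$$
where $C_0$ is an absolute constant.

**Lemma 1.** *A random electorate can be coupled with independent standard Gaussian vectors $g_1,\dots,g_M\in\mathbb R^M$, with average $\bar g$, so that with probability at least $1-n^{-1/23}$,*
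$$|c\,s_i(\beta)-\langle\beta,g_i-\bar g\rangle|\le\delta/2\qquad\text{for all } i \text{ and all }\beta\in\mathcal B.\tag{1}$$
*Here $c>0$, and $c^2/(n(M-1))\to1$ in probability.*

*Proof.* Let $X_\sigma$ be the matrix with entries $\mathbb I[\sigma(i)=k]-1/M$. Then $|X_\sigma|^2=M-1$ and $\sum_\sigma X_\sigma=0$. For uniform $\sigma$, the covariance of $X_\sigma$ is $(H\otimes H)/(M-1)$, where $H$ is the projection onto vectors with sum zero.

Under impartial culture, take
$$\xi_v=\sqrt{(M-1)/n}\,X_{\sigma_v},\qquad c=\sqrt{n(M-1)}.$$
In the uniform model, write $F(\sigma)=E_\sigma/\Sigma$, where the $E_\sigma$ are independent unit exponentials with sum $\Sigma$. Take
$$\xi_\sigma=\sqrt{(M-1)/n}\,(E_\sigma-1)X_\sigma,\qquad c=(\Sigma/n)\sqrt{n(M-1)}.$$

In both cases the sum $Y$ has rows $c(P_i-\mathbf 1/M)$ and covariance $H\otimes H$. The third moments sum to $O(M^3/\sqrt n)$.

Apply the coupling with $d=M^2$ and $3t=1/L$. Since $n\ge M^{11}$, we have $B=O(L^3n^{-1/22})$, so the failure probability is at most $n^{-1/23}$. We can write $Y'=HGH$, where $G$ has independent standard Gaussian rows $g_i$. Taking the inner product of row $i$ with $\beta$ gives (1). ∎

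Call $F$ *flat* if, for all $i\ne j$ and $k\ne k'$, the probability $\Pr_F(\sigma(i)=k,\sigma(j)=k')$ is within $2p/M$ of $p=1/(M(M-1))$.

In a random electorate, each such probability has mean $p$ and variance at most $p/n$. By Chebyshev's inequality and a union bound, all of them are within $p/M$ of $p$, except with probability at most $M^8/n$. So $F$ is flat w.h.p.

For $W=1$, define the *lead* $\Delta(\beta)$ as $c$ times the difference between the two highest scores under $\beta$.

**Lemma 2.** *If $F$ is flat and $c^2\sim nM$, then uniformly in $\beta\in\mathcal B$,*
$$r(\beta)=(1+o(1))\,\Delta(\beta)^2/(4n).$$

*Proof.* Let $A=\beta(\sigma(i))-\beta(\sigma(j))$, and suppose $\mu=\mathbb E_FA>0$. Under a uniform ranking, $A$ has mean zero and second moment $2/(M-1)$. Flatness therefore gives
$$V:=\mathbb E_FA^2=(2+o(1))/M,\qquad \mu=O(M^{-3/2}).$$
In particular, $\mu/V=o(1)$. Since $|A|\le2$, for $0\le z\le1$ we have
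$$\mathbb E_Fe^{-zA}=1-z\mu+(1+O(z))z^2V/2.$$
This convex function of $z$ equals one and decreases at $z=0$, and it exceeds one at $z=3\mu/V$. Its minimum is attained between these points and equals $1-(1+o(1))\mu^2/(2V)$. Hence $r_{ij}(\beta)=(1+o(1))M\mu^2/4$. Now let $i$ be the winner and minimize over $j$. ∎

The minimizing $z$ stays bounded, so $r$ is continuous on the compact set $\mathcal B$. Rate optimal rules therefore exist when $F$ is flat.

### A.2 Approval scores

Write $Z_i(K)=\langle g_i,h_K\rangle$, dropping $i$ for a generic candidate. Direct calculation gives
$$\langle h_K,h_{K'}\rangle=e^{-|t_K-t_{K'}|},\qquad t_K=\tfrac12\ln\frac K{M-K}.\tag{2}$$
So $(Z(K))_K$ has the law of $(U_{t_K})_K$, where $U$ is the stationary Ornstein–Uhlenbeck process with generator $f''-xf'$. The times $t_K$ span an interval of length $\ln(M-1)$.

**Lemma 3.** *For $a\ge1$, $\Pr(\max_KZ(K)\ge a)=O(La^2\bar\Phi(a))$.*

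*Proof.* Cover the time interval by $O(La^2)$ intervals of length $a^{-2}$. Suppose $U$ is at least $a$ somewhere in one of them. By the strong Markov property, with conditional probability at least $1/2$ its value at the right endpoint is at least $ae^{-1/a^2}\ge a-1/a$. Each interval thus contributes at most $2\bar\Phi(a-1/a)=O(\bar\Phi(a))$. ∎

**Lemma 4.** *Let $q(a)=\Pr(\min_KZ(K)>a)$ and $\Lambda(a)=a^2/4+\zeta(a/2)^{2/3}$. For $a=\Theta(\sqrt L)$,*
$$\ln q(a)=-L\Lambda(a)+O(L\ln L).$$

*Proof.* Let $\nu$ be the standard Gaussian measure. Let $S_T$ be the semigroup of $U$ killed on leaving $(a,\infty)$, which is self-adjoint on $L^2((a,\infty),\nu)$. The probability that $U$ stays above $a$ for time $T$ is $Q(a,T)=\langle1,S_T1\rangle_\nu$.

Put $b=a/2$. For $f(x)=e^{x^2/4}\psi(x-a)$ with $\psi(0)=0$, integration by parts gives the Rayleigh quotient
$$\frac{\int f'^2\,d\nu}{\int f^2\,d\nu}=\frac{a^2}4-\frac12+\frac{\int_0^\infty\big[\psi'^2+(by+y^2/4)\psi^2\big]dy}{\int_0^\infty\psi^2\,dy}.\tag{3}$$
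The Dirichlet operator $-d^2/dy^2+by$ on the half-line has lowest eigenvalue $\zeta b^{2/3}$, with positive eigenfunction $\psi_0(y)=\mathrm{Ai}(b^{1/3}y-\zeta)$. Dropping $y^2/4$ shows that (3) is at least $\Lambda(a)-1/2$. Therefore
$$Q(a,T)\le e^{-(\Lambda(a)-1/2)T}.\tag{4}$$

*Lower bound.* Take $\psi=\chi\psi_0$, where $\chi$ is a fixed smooth cutoff with values in $[0,1]$, equal to one on $[0,1]$ and zero beyond 2. The eigenvalue equation gives
$$\int(\psi'^2+by\psi^2)=\zeta b^{2/3}\int\psi^2+\int\chi'^2\psi_0^2.$$
For large $b$, most of the mass of $\psi_0^2$ lies in $[0,1]$, so the last integral is $O(\int\psi^2)$. Also $y^2/4\le1$ on the support of $\psi$. Thus (3) is at most $\Lambda(a)+O(1)$.

The corresponding $f$ is nonnegative and satisfies $\|f\|_\nu^2/\|f\|_\infty^2\ge e^{-O(a^2)}$. Positivity of $S_L$, followed by Jensen's inequality for the spectral measure of $f$, gives
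$$q(a)\ge Q(a,L)\ge\frac{\langle f,S_Lf\rangle_\nu}{\|f\|_\infty^2}\ge e^{-L\Lambda(a)-O(L)}.$$

*Upper bound.* Keep only those $K$ with $L^4\le K\le M-L^4$. Their times span a length $T=L-O(\ln L)$, with gaps at most $L^{-4}$.

Write $U_t=e^{-t}\mathsf B(e^{2t})$ for a Brownian motion $\mathsf B$. By stationarity and the reflection principle, $U$ moves by more than $L^{-1/2}$ within a given gap with probability $e^{-\Omega(L^3)}$. Hence
$$q(a)\le Q(a-L^{-1/2},T)+Me^{-\Omega(L^3)}.$$
Apply (4), using $\Lambda(a-L^{-1/2})=\Lambda(a)-O(1)$ and $\Lambda(a)=O(L)$. ∎

### A.3 General scoring rules

Split the time interval into pieces of length $L^{-3}$. From each piece that contains some $t_K$, choose one such $K$. This gives a grid $\mathcal G$ of size $O(L^4)$.

Let $K^\circ\in\mathcal G$ represent the piece containing $t_K$. By (2), $|h_K-h_{K^\circ}|\le\sqrt2L^{-3/2}$. A Gaussian union bound shows that w.h.p.
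$$|Z_i(K)|\le3\sqrt L\quad\text{and}\quad|Z_i(K)-Z_i(K^\circ)|\le5/L\qquad\text{for all }i,K.\tag{5}$$

We first show that no rule can hold down the whole field of candidates.

**Lemma 5.** *Fix $x\in(0,2)$. W.h.p., simultaneously for all $\beta\in\mathcal B$, at least $M^{1-x/2-o(1)}$ candidates $j$ have $\langle g_j,\beta\rangle\ge\sqrt{xL}$.*

*Proof.* Write $\beta=\sum_K\lambda_Kh_K$, where
$$\lambda_K=(\beta(K)-\beta(K+1))\sqrt{K(M-K)/M}\ge0.$$
Group the times $t_K$ into at most $L+1$ intervals of length one. All inner products in (2) are positive, and those within a group are at least $1/e$. By Cauchy–Schwarz,
$$1=|\beta|^2\ge\frac{(\sum_K\lambda_K)^2}{e(L+1)}.$$
So $\sum_K\lambda_K\le2\sqrt L$.

Move each weight $\lambda_K$ to $K^\circ$. Then round the total weight at each grid point down to a multiple of $L^{-5}$, and call the resulting vector $\beta'$. We have $|\beta-\beta'|=O(1/L)$. On the event (5), we also have $|\langle g_j,\beta-\beta'\rangle|=O(L^{-1/2})$ for every $j$.

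The vectors $\beta'$ range over a deterministic set of size $e^{O(L^5)}$. For each of them, the number of $j$ with $\langle g_j,\beta'\rangle\ge\sqrt{xL}+1$ is binomial with mean $M^{1-x/2-o(1)}$. It falls below half its mean with probability at most $\exp(-M^{1-x/2-o(1)})$. A union bound finishes the proof. ∎

Let $\Pi$ be Euclidean projection onto $\mathcal C$, and put $R_i=|\Pi g_i|$. Then $\langle g_i,\beta\rangle\le R_i$ for every $\beta\in\mathcal B$. If $R_i>0$, equality holds for the rule $\beta_i=\Pi g_i/R_i$.

We use two classical facts about isotonic regression (Robertson, Wright, and Dykstra 1988, Chapters 1 and 2).

- **(I1)** The partial sums of $\Pi g$ form the least concave majorant of the partial sums of $Hg$.
- **(I2)** For standard Gaussian $g\in\mathbb R^M$, the variable $R^2=|\Pi g|^2$ has the chi-squared mixture law with $J-1$ degrees of freedom. Here $J$ is distributed as the number of cycles of a uniform permutation of $M$ elements.

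The variable $J-1$ is a sum of independent Bernoulli$(1/k)$ variables for $2\le k\le M$. So for fixed $\theta<1/2$ and $u=(1-2\theta)^{-1/2}$,
$$\mathbb Ee^{\theta R^2}=\prod_{k=2}^M\Big(1+\frac{u-1}k\Big)=M^{u-1+o(1)}.\tag{6}$$
The function $\theta\mapsto u-1$ is smooth and diverges as $\theta\uparrow1/2$. The Gärtner–Ellis theorem (Dembo and Zeitouni 2010, Theorem 2.3.6) therefore gives a large deviation principle for $R^2/L$, whose rate function is the Legendre transform of this function. The supremum in that transform is attained at $u=y^{1/3}$. Thus $R^2/L\to1$ in probability, and for fixed $y>1$,
$$\Pr(R^2\ge yL)=M^{-I(y)+o(1)},\qquad I(y)=1+\frac y2-\frac32y^{1/3}.\tag{7}$$
The function $I$ is strictly increasing on $[1,\infty)$, and $I(3\sqrt3)=1$. Since the $R_i$ are independent and $\rho^2=3\sqrt3$, w.h.p.
$$\max_iR_i=(\rho+o(1))\sqrt L.\tag{8}$$

**Lemma 6.** *Fix $x>0$ and $0<y<3\sqrt3$, and suppose $M^{1-x/2}/W\to0$. W.h.p., at least $(1-o(1))M\Pr(R^2\ge yL)$ candidates $i$ satisfy both*
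$$R_i^2\ge yL\qquad\text{and}\qquad\#\{j\ne i:\langle g_j,\beta_i\rangle\ge\sqrt{xL}\}<W.$$
*This number of candidates tends to infinity.*

*Proof.* The number satisfying the first condition is binomial. Its mean tends to infinity by (7), so it is concentrated around that mean.

Given $g_i$, the variables $\langle g_j,\beta_i\rangle$ for $j\ne i$ are standard normal. By Markov's inequality, the second condition fails with conditional probability at most $M^{1-x/2}/W=o(1)$. Now apply Markov's inequality to the number of candidates who satisfy only the first condition. ∎

The last lemma shows that a nearly maximal $R_i$ does not come from a large approval score.

**Lemma 7.** *Fix $\tau\in(0,1)$ and put $y=3\sqrt3-\tau^2/12$. W.h.p., every candidate with $R_i^2\ge yL$ satisfies*
$$Z_i(K)\le\tau\sqrt L\quad\text{and}\quad\langle\Pi g_i,h_K\rangle\le\tau\sqrt L\qquad\text{for all }K.$$

*Proof.* Let $z=\max(0,\max_KZ(K))$. The concave function $K\mapsto z\sqrt{K(M-K)/M}$ lies above the partial sums of $Hg$. By (I1), it follows that $\langle\Pi g,h_K\rangle\le z$ for all $K$. So it suffices to prove the first inequality.

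On the event (5), a candidate who violates that inequality belongs, for some $K\in\mathcal G$, to the event
$$E_K=\big\{R^2\ge yL,\quad Z(K)\ge\tau\sqrt L-1,\quad\langle\Pi g,h_K\rangle\le Z(K)+1\big\}.$$
We bound $\Pr(E_K)$ by shifting $g$. Put $s=\tau\sqrt L/3$ and $g'=g-sh_K$. We have $|\Pi g'|^2=\max_{v\in\mathcal C}(2\langle g',v\rangle-|v|^2)$. Choosing $v=\Pi g$ shows that on $E_K$,
$$|\Pi g'|^2\ge R^2-2s\langle\Pi g,h_K\rangle\ge yL-2s(Z(K)+1).$$
The standard Gaussian density $\varphi$ satisfies $\varphi(g)=\varphi(g')e^{-sZ(K)+s^2/2}$. Thus on $E_K$,
$$
\begin{aligned}
\varphi(g)&\le\varphi(g')\exp\Big(\frac{|\Pi g'|^2-yL+2s(Z(K)+1)}3-sZ(K)+\frac{s^2}2\Big)\\
&\le\varphi(g')\exp\Big(\frac{|\Pi g'|^2}3-\frac{yL}3-\frac{\tau^2L}{18}+s\Big).
\end{aligned}
$$
Integrate over $g'$ and use (6) with $\theta=1/3$, so that $u=\sqrt3$. This gives
$$\Pr(E_K)\le M^{\sqrt3-1-y/3-\tau^2/18+o(1)}=M^{-1-\tau^2/36+o(1)}.$$
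A union bound over the $M$ candidates and $O(L^4)$ grid points completes the proof. ∎

### A.4 Design invariance

**Proof of Theorem 1.** In both models $n\ge e^M$, so (1) fails with probability at most $e^{-M/23}$. We have $\varepsilon L\le\ell\le L$. Whenever $a>0$ and $a^2=2\ell+O(\ln L)$, Lemma 4 gives
$$\ln q(a\pm\delta)=-L\big[\ell/2+\zeta(\ell/2)^{1/3}+O(\ln L)\big].\tag{9}$$

*Upper bound.* Choose $a$ with $M\bar\Phi(a)=WL^3$. Except with probability at most $Me^{-WL^3/8}$, for every $K$ more than $W$ candidates have $Z_j(K)>a$.

Suppose that this event and (1) hold, and that $F$ is design-invariant with winning set $S$. For each $K$, some $j\notin S$ has $Z_j(K)>a$. Hence every $i\in S$ has $Z_i(K)>a-\delta$. Summing over the possible sets $S$ gives
$$\Pr(F\text{ is design-invariant})\le M^Wq(a-\delta)^W+Me^{-WL^3/8}+e^{-M/23}.$$

*Lower bound.* Choose $a$ with $M\bar\Phi(a)=W/L^3$. By Lemma 3, a given candidate has $\max_KZ(K)\ge a$ with probability at most $W/M$.

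Suppose candidates $1,\dots,W$ stay above $a+\delta$ for all $K$, and all others stay below $a$. Then (1) implies design invariance. By independence, and since $(1-W/M)^M\ge e^{-2W}$,
$$\Pr(F\text{ is design-invariant})\ge e^{-2W}q(a+\delta)^W-e^{-M/23}.$$

Equation (9) applies to both choices of $a$. The main terms are $e^{-\Theta(WL^2)}$, and $WL^2=o(M)$, so the additive errors are negligible. The factors $M^W$ and $e^{-2W}$ are absorbed in the stated error term. ∎

**Proof of Theorem 2.** We work on the event (1). If more than $W$ candidates have $\langle g_j,\beta\rangle\ge a$, then one of them is not elected by $\beta$. Every elected candidate $i$ must then have $\langle g_i,\beta\rangle\ge a-\delta$.

*(a)* Choose $a$ with $M\bar\Phi(a)=16WL$. With probability at least $1-Me^{-2WL}$, for every $K$ more than $W$ candidates have $Z_j(K)\ge a$. Every approval winner then has $\max_KZ_i(K)\ge a-\delta$. By Lemma 3, the number of such candidates is binomial with mean $O(WL^3)$. It is therefore $O(WL^3)$ w.h.p.

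*(b) and (c), lower bounds.* Let $x_0=2-2w$ and fix a small $\varepsilon>0$. Apply Lemma 6 with $x=x_0+\varepsilon$ and $y=x_0+2\varepsilon$. Since $\sqrt{yL}-\sqrt{xL}>\delta$, each candidate $i$ that it supplies is elected by $\beta_i$.

If $w\le1/2$, there are at least $M^{1-I(x_0+2\varepsilon)-o(1)}$ such candidates by (7). If $w>1/2$, choose $\varepsilon$ so that $y<1$. Then there are $(1-o(1))M$ of them.

*(b), upper bound.* The bound is trivial for $w=1/2$. For $w<1/2$, take $\varepsilon$ with $x_0-2\varepsilon>1$. By Lemma 5, under every rule more than $W$ candidates have $\langle g_j,\beta\rangle\ge\sqrt{(x_0-\varepsilon)L}$. Any elected candidate therefore has $R_i^2\ge(x_0-2\varepsilon)L$. By (7) and Markov's inequality, w.h.p. at most $M^{1-I(x_0-2\varepsilon)+\varepsilon}$ candidates satisfy this.

Let $\varepsilon\downarrow0$ in both bounds, and note that $1-I(x_0)=\alpha(w)$. ∎

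### A.5 Rate optimal design

**Proof of Theorem 3.** By Lemma 2, it suffices to estimate leads.

*(a)* By Lemma 5 and (1), w.h.p. every rule $\beta$ and its winner $i$ satisfy
$$\Delta(\beta)\le R_i-(\sqrt2-o(1))\sqrt L.\tag{10}$$
By (8), this is at most $(\rho-\sqrt2+o(1))\sqrt L$.

Conversely, apply Lemma 6 with $W=1$, $x=2+\varepsilon$, and $y=3\sqrt3-\varepsilon$. It gives a rule $\beta_i$ with lead at least $(\sqrt y-\sqrt x)\sqrt L-\delta$. Letting $\varepsilon\downarrow0$ yields
$$\max_\beta\Delta(\beta)=(\rho-\sqrt2+o(1))\sqrt L.$$

*(b)* Define $a_+$ and $a_-$ by $M\bar\Phi(a_+)=L^{-3}$ and $M\bar\Phi(a_-)=16L$. By Lemma 3, w.h.p. no $Z_i(K)$ exceeds $a_+$. As in Theorem 2(a), w.h.p. at least two candidates reach $a_-$ for every $K$. Since $a_\pm^2=2L+O(\ln L)$,
$$\max_K\Delta(h_K)\le a_+-a_-+\delta=O(\ln L/\sqrt L).$$

*(c)* Fix a small $\tau>0$ with $2\tau^2<\varepsilon$. By (a) and Lemma 2, a rate optimal rule has lead $(\rho-\sqrt2+o(1))\sqrt L$. By (10), its winner has $R_i\ge(\rho-o(1))\sqrt L$. Lemma 7 then gives $Z_i(K)\le\tau\sqrt L$ for every $K$.

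The normalized Borda rule is $\sum_K\lambda_Kh_K$ with
$$\lambda_K=\sqrt{\frac{12K(M-K)}{M^2(M^2-1)}}\le\sqrt{\frac3{M^2-1}}.$$
These weights sum to at most $\sqrt3$. So $\langle g_i,\beta\rangle\le\sqrt3\tau\sqrt L$ when $\beta$ is Borda or any approval rule. By Lemma 5, under each of these rules at least $M^{1-2\tau^2-o(1)}$ candidates have $\langle g_j,\beta\rangle\ge2\tau\sqrt L$. By (1), all of them beat $i$. ∎

**Proof of Theorem 4.** Draw $n$ uniform rankings and apply Lemma 1 to them. Then, independently in each ranking with probability $\eta$, swap candidate 1 with the candidate in first place. The resulting rankings have law $F_\eta$.

*Reduction.* We have $\eta=O(\sqrt L\,M^{-6})$. So w.h.p. at most an $M^{-4}$ fraction of the rankings change, and the empirical distribution remains flat.

The change in the matrix with rows $cP_i$ is $c/n$ times a sum of $n$ independent matrices. Each has norm at most 2 and is nonzero with probability at most $\eta$. The total variance of the change is therefore at most $4M\eta=o(1)$. Its mean has first row $mh_1$, where
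$$m=c\eta\sqrt{1-1/M}=(\sqrt\kappa+o(1))\sqrt L.$$
Every other row of the mean is $-mh_1/(M-1)$.

Thus w.h.p. (1) holds for the new sample with error $o(1)$, once $g_1$ is replaced by $\tilde g_1=g_1+mh_1$. Lemma 5 still applies to the other candidates. Hence (10) also holds, with $R_1$ replaced by $\tilde R=|\Pi\tilde g_1|$. By Lemma 2, the plug-in procedure maximizes the lead up to a factor $1+o(1)$.

*(a)* By Lemmas 3 and 5, w.h.p. for every $K$ the two largest values of $Z_j(K)$ among $j\ne1$ are both $(\sqrt2+o(1))\sqrt L$. So any approval rule that elects some $j\ne1$ has lead $o(\sqrt L)$.

If $\kappa>2$, then $h_1$ elects candidate 1 with lead $(\sqrt\kappa-\sqrt2+o(1))\sqrt L$. The procedure therefore elects candidate 1.

If $\kappa<2$, Lemma 3 gives $\max_K\langle\tilde g_1,h_K\rangle\le m+o(\sqrt L)$ w.h.p. No approval rule then elects candidate 1.

*(b)* We first estimate $\tilde R$. Let $\mathcal C'$ consist of the vectors whose first coordinate is zero and whose other coordinates are non-increasing with sum zero. This cone is orthogonal to $h_1$, and $\mathcal C\subseteq\mathbb Rh_1+\mathcal C'$.

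The projection of $\tilde g_1$ onto this larger cone is
$$v=(m+Z_1(1))h_1+v',$$
where $v'$ is the projection of $g_1$ onto $\mathcal C'$. By (I2) in dimension $M-1$, w.h.p. $|v'|^2=(1+o(1))L$. Hence
$$\tilde R^2\le|v|^2=(\kappa+1+o(1))L.$$
If $\kappa>1$, then w.h.p. $v_1-v_2\ge m+Z_1(1)-|v'|>0$. In that case $v\in\mathcal C$, so $\Pi\tilde g_1=v$.

Suppose $\kappa+1>3\sqrt3$. The rule $v/|v|$ depends only on $g_1$, so w.h.p. every $j\ne1$ has Gaussian score at most $\sqrt{2L}$ under it. This rule elects candidate 1 with lead at least $(\sqrt{\kappa+1}-\sqrt2-o(1))\sqrt L$. By (8) and (10), any rule that elects someone else has lead at most $(\rho-\sqrt2+o(1))\sqrt L$. The procedure therefore elects candidate 1.

Suppose instead that $\kappa+1<3\sqrt3$. By (10), any rule that elects candidate 1 has lead at most $(\sqrt{\kappa+1}-\sqrt2+o(1))\sqrt L$.

Fix a small $\tau>0$. Apply Lemma 6 to the original vectors $g_1,\dots,g_M$, with $W=1$, $x=2+\tau$, and $y=3\sqrt3-\tau^2/12$. Choose a candidate $i\ne1$ that it supplies. Since $R_i\ge\sqrt L$, Lemma 7 gives $\langle\beta_i,h_1\rangle\le\tau$. So replacing $g_1$ by $\tilde g_1$ raises candidate 1's Gaussian score under $\beta_i$ by at most $m\tau$.

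The rule $\beta_i$ therefore elects $i$ with lead at least
$$\big(\sqrt y-\sqrt{2+\tau}-\tau\sqrt\kappa-o(1)\big)\sqrt L.$$
As $\tau\downarrow0$, the coefficient tends to $\rho-\sqrt2$, which exceeds $\sqrt{\kappa+1}-\sqrt2$. For small enough $\tau$, this rule has a higher empirical rate than every rule that elects candidate 1. ∎
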